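\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{example}{Example}
\newdefinition{open}{Open question}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\allowdisplaybreaks[2]
\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Sequence reconstruction for permutations with the Hamming distance: all lengths and all distances for radius at least 100}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In V.~Levenshtein's sequence reconstruction problem, a codeword is sent through several channels, each channel makes at most $r$ errors, and the outputs are distinct. For permutation codes of length $n$ and minimum Hamming distance $d$, the worst case requires $N(n,d,r)+1$ channels, where $N(n,d,r)$ is the largest intersection of two balls of radius $r$ whose centers are at distance at least $d$. We find the exact value of $N(n,d,r)$ for every $n$, every $d$ and every $r\ge100$. The length need not be large compared with the radius, so the result covers the case where $d$ and $r$ are proportional to $n$. For $r\ge100$ and $d\le2r-2$, the extremal centers at distance $d$ differ by disjoint transpositions and at most two $3$-cycles. The only exception is $n=r+2$, $d\ge n-1$, where all cycles but at most one have length three. Moreover, for all $n\ge r\ge4$ we prove that the largest intersection does not increase with the distance between the centers. This proves a conjecture of Wang, Fu and Konstantinova.
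\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{intro}

In 2001 V.~Levenshtein~\cite{L1} asked how many distinct noisy copies of a codeword are needed to recover it. He showed that the answer is governed by intersections of metric balls. Let $\Sym_n$ be the symmetric group with the Hamming distance $d_H$, and let $B_r(\pi)$ be the ball of radius $r$ centered at $\pi$. Put
\[
I(n,d,r)=\max_{d_H(\pi,\tau)=d}|B_r(\pi)\cap B_r(\tau)|,\qquad N(n,d,r)=\max_{d'\ge d}I(n,d',r).
\]
Then $N(n,d,r)+1$ is the least number of distinct outputs, each with at most $r$ errors, that always determines the transmitted word in every code of minimum distance at least $d$.

The corresponding numbers for the Hamming and Johnson graphs were found in~\cite{L1}. In these graphs the intersection of two balls depends only on the distance between the centers. This fails for the usual metrics on permutations, for which the problem has been studied under reversals~\cite{K1}, transpositions~\cite{LS} and adjacent transpositions~\cite{W}. For the Hamming distance the intersection depends on the cycle type of $\pi^{-1}\tau$, so one has to maximize over partitions of $d$.

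X.~Wang and E.~V.~Konstantinova~\cite{WK} began the study of this maximum. For $t\ge2$ and $n\ge2r$ they proved that
\begin{equation}\label{eq:WK}
N(n,2r,r)=\binom{2t}{t}\ \text{ if }r=2t,\qquad N(n,2r,r)=2\binom{2t-2}{t-1}\ \text{ if }r=2t+1.
\end{equation}
They also gave a lower bound for $d=2r-1$ and asked whether it is exact. Wang, Fu and Konstantinova~\cite{WFK} found $I(n,d,r)$ for $d=2,3,4$. They conjectured that $N(n,2,r)=I(n,2,r)$ for all $n\ge r\ge5$, and proved this equality for $r=3,4$ and for $n$ large in terms of $r$. Abdollahi et al.~\cite{A} confirmed the conjecture for $r=5,6,7$ with the help of a computer. Kim, Liu and Tran~\cite{KLT} proved exponential decay estimates for the intersection. The case $d=n$, $r=n-1$ is equivalent to maximizing the permanent of a $(0,1)$-matrix with two zeros in each line, which was solved by McKay and Wanless~\cite{MW}; see also~\cite{BGM}.

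In this paper, we determine $N(n,d,r)$ for all $n$ and $d$ whenever $r\ge100$. First, we prove that $N(n,d,r)=I(n,d,r)$ for all $n\ge r\ge4$ and $2\le d\le n$. The case $d=2$ is the conjecture above. Then we find the extremal cycle types. The cases $r\ge n$ and $d>2r$ are trivial, and $d=2r$ is covered by~\eqref{eq:WK}. For $n>r\ge100$ and $2\le d\le\min\{n,2r-1\}$ the answer is given below, where fixed points are omitted and the fourth line overrides the first three.
\begin{center}
\begin{tabular}{l|l}
parameters & extremal cycle type\\ \hline
$d\le2r-2$, $d$ odd & $[2^{(d-3)/2}3^1]$\\
$d\le2r-2$, $d\equiv0\pmod4$ & $[2^{d/2}]$\\
$d\le2r-2$, $d\equiv2\pmod4$ & the better of $[2^{d/2}]$ and $[2^{d/2-3}3^2]$\\
$n=r+2$, $d\ge n-1$ & $[3^b]$, $[3^b4^1]$ or $[3^b5^1]$, by $d\bmod3$\\
$d=2r-1$ & $[2^{r-3}5^1]$ ($r$ even), $[2^{r-4}7^1]$ ($r$ odd)
\end{tabular}
\end{center}
The value of $N(n,d,r)$ is then the explicit sum~\eqref{eq:formula}. Both alternatives in the third line occur. The first one is optimal whenever $n\le(d-6)^2(2r-d)^2/300$, and hence for long codes in which $d$ and $2r-d$ are proportional to $n$. We do not determine the extremal types for $r<100$.

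The proofs use a two-colour version of the rook polynomials of the m\'enage problem. The product formula for these polynomials goes back to Touchard~\cite{T}; see~\cite[Chapter~8]{R}. Integrals of rook polynomials were used to count and compare extensions of Latin rectangles in~\cite{GM,MW}, and switchings are a standard tool in that subject. Our starting point is that the polynomials of two neighbouring cycle types differ by a multiple of $(x-1)(y-1)$. The difference of the two intersections therefore collapses to one coefficient. The main work is to find the sign of this coefficient uniformly in $n$ and $d$.

The paper is organised as follows. Section~\ref{sec2} contains notation and inequalities for boards. In Section~\ref{sec3} we compute the intersection for each cycle type and prove monotonicity in $d$. Section~\ref{sec4} is devoted to the key technical lemma. The values of $N(n,d,r)$ are obtained in Section~\ref{sec5} for $d\le2r-2$ and in Section~\ref{sec6} for $d=2r-1$.

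\section{Preliminaries}
\label{sec2}

For $\pi,\tau\in\Sym_n$, the distance $d_H(\pi,\tau)$ is the number of $i$ with $\pi(i)\ne\tau(i)$. The \emph{type} of the pair is the partition $\lambda$ formed by the lengths of the nontrivial cycles of $\pi^{-1}\tau$. Thus a type of \emph{weight} $d=d_H(\pi,\tau)$ is a partition of $d$ into parts at least two. Since $d_H$ is invariant under left and right multiplication, for given $n$ and $r$ the number
\[
\Phi(\lambda)=|B_r(\pi)\cap B_r(\tau)|
\]
depends only on $\lambda$. Unless stated otherwise, $n>r$, and we put
\[
k=n-r,\qquad m=n-d.
\]
The identity permutation is $I_n$. The number of derangements of $f$ points is $D_f$, with $D_0=1$.

A \emph{board} $\B$ of size $M\ge0$ is a collection of cells of an $M\times M$ array with at most two cells in each line, that is, in each row and each column. We allow at most one position to carry two cells, and call it a \emph{double cell}. A board without a double cell is \emph{simple}. A \emph{matching} is a set $X$ of cells of $\B$ no two of which lie in a line. The board $\B/X$ is obtained by deleting the lines that meet $X$. Put
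\[
R_\B=\sum_X(-1)^{|X|}s^{M-|X|},\qquad w=s-1,\qquad \av{F}=\int_0^\infty F\,\mathrm e^{-s}\,ds,
\]
where $X$ runs over all matchings. The polynomial of a block diagonal union of boards is the product of their polynomials. An isolated cell contributes the factor $w$, and a double cell contributes $w-1$.

Since $\av{s^i}=i!$, inclusion--exclusion shows that for a simple board $\av{R_\B}$ is the number of permutations, viewed as placements of $M$ rooks, that avoid $\B$. In particular, $\av{w^f}=D_f$.

\begin{lemma}\label{lm1}
Let $\B$ be a board of size $M$.
\begin{enumerate}
\item If $\B$ is simple, then $\av{wR_\B}\ge M\av{R_\B}$.
\item We have $|\av{R_\B}|\le M!$. Moreover, $\av{R_\B}\ge0$ if $M\ne1$, and $\av{R_\B}>0$ if $M\ge5$.
\item For each cell $c$ of $\B$, we have $\av{R_\B}\ge(M-4)\av{R_{\B/c}}$ if $M\ge5$, and $\av{R_\B}\le(M+4)\av{R_{\B/c}}$ if $M\ge10$.
\end{enumerate}
\end{lemma}

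\begin{proof}
Given a permutation with a marked rook $(i,j)$, we \emph{insert} a new row $i_0$ and a new column $j_0$ by replacing that rook with $(i,j_0)$ and $(i_0,j)$. This is a bijection onto the permutations of the larger array that avoid $(i_0,j_0)$. The first statement follows.

Let $\B$ be simple. The second statement is then clear, the strict inequality being a consequence of Hall's theorem. Insert the row and column of $c$ into a permutation avoiding $\B/c$. At most two of its $M-1$ rooks produce a rook on $\B$. Hence $\av{R_\B}\ge(M-3)\av{R_{\B/c}}$. Conversely, a permutation avoiding $\B$ comes from a permutation that meets $\B/c$ at most in the marked rook. So for $M\ge10$ we have
\begin{align*}
\av{R_\B}&\le(M-1)\av{R_{\B/c}}+\sum_{c'\in\B/c}\av{R_{\B/\{c,c'\}}}\\
&\le\Big(M-1+\frac{2(M-1)}{M-4}\Big)\av{R_{\B/c}}\le(M+2)\av{R_{\B/c}}.
\end{align*}

Now let $\B$ have a double cell. If $M=1$, then $\av{R_\B}=-1$. If $M\ge2$, let $\B^*$ be obtained by making this cell single. The first statement gives
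\[
\frac{M-2}{M-1}\av{R_{\B^*}}\le\av{R_\B}\le\av{R_{\B^*}}.
\]
We apply this to $\B$, and to $\B/c$ if it still has a double cell. The remaining claims follow from the simple case, since $(M-2)(M-3)\ge(M-1)(M-4)$, and $(M+2)(M-2)\le(M+4)(M-3)$ for $M\ge10$.
\end{proof}

\section{The intersection of two balls with a given cycle type}
\label{sec3}

Let $x,y$ be variables, and put
\[
u=x-1,\quad v=y-1,\quad A=s+u+v,\quad P=uv,\quad Z=A+P=w+xy.
\]
Define $L_0=2$, $L_1=A$ and $L_{\ell+1}=AL_\ell-PL_{\ell-1}$. Then $L_\ell=\alpha^\ell+\beta^\ell$, where $\alpha+\beta=A$ and $\alpha\beta=P$. For $a\ge b\ge0$ and $\ell\ge1$ we have the classical identities
\begin{equation}\label{eq:cheb}
L_aL_b=L_{a+b}+P^bL_{a-b},\qquad
L_\ell=\sum_{0\le l\le\ell/2}(-1)^l\frac{\ell}{\ell-l}\binom{\ell-l}{l}A^{\ell-2l}P^l.
\end{equation}
In particular,
\begin{equation}\label{eq:L23}
\begin{split}
L_2&=(x^2+y^2)+2w(x+y)+R_2,\\
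L_3&=(x^3+y^3)+3(wx^2+sxy+wy^2)+3R'(x+y)+R_3,
\end{split}
\end{equation}
where $R_2=w^2-2w-1$, $R_3=w^3-3w^2+2$ and $R'=w^2-w-1$.

For a partition $\mu$, let $L_\mu$ be the product of $L_\ell$ over its parts; the empty product is $1$. We call $\mu$ \emph{admissible} if at most one of its parts equals $1$. For an admissible partition $\mu$ of $q$, choose $\pi\in\Sym_q$ with cycle lengths $\mu$. Let $\B_\mu$ be the board with $q$ \emph{red} cells $(i,i)$ and $q$ \emph{blue} cells $(i,\pi(i))$. A part equal to $1$ gives a double cell. The polynomials $R_2$, $R_3$ and $R'$ belong to the simple boards $\B_{[2]}$, $\B_{[3]}$ and $\B_{[3]}/c$.

\begin{lemma}\label{lm2}
For an admissible partition $\mu$ we have
\begin{equation}\label{eq:match}
L_\mu=\sum_Xx^{a(X)}y^{b(X)}R_{\B_\mu/X},
\end{equation}
where $X$ runs over the matchings of $\B_\mu$ and has $a(X)$ red and $b(X)$ blue cells. If the pair $I_n,\pi$ has type $\lambda$ of weight $d$, then
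\[
\sum_{\sigma\in\Sym_n}x^{n-d_H(\sigma,I_n)}y^{n-d_H(\sigma,\pi)}=\av{Z^mL_\lambda}.
\]
\end{lemma}

\begin{proof}
In a matching each row is empty, red or blue. The only restriction is that a blue row $i$ is not followed by a red row $\pi(i)$. Give these three states the weights $s,u,v$. The total weight for a cycle of length $\ell$ is the trace of the $\ell$th power of $\left(\begin{smallmatrix}s+u&v\\s&v\end{smallmatrix}\right)$. This matrix has trace $A$ and determinant $P$, so the total weight is $L_\ell$. Hence $L_\mu=\sum_Xu^{a(X)}v^{b(X)}s^{q-|X|}$, and expanding $u=x-1$, $v=y-1$ gives~\eqref{eq:match}.

For the second formula, classify $\sigma$ by the set $X$ of its rooks on $\B_\lambda$ and by the set of fixed points of $\pi$ that it moves. If the latter set has $f$ elements, there are $\av{w^fR_{\B_\lambda/X}}$ such permutations. It remains to use $Z^m=\sum_f\binom mfw^f(xy)^{m-f}$.
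\end{proof}

For a polynomial $H$ in $s,x,y$, let $[H]^f_{a,b}$ be the coefficient of $x^ay^b$ in $\av{w^fH}$. It is zero if $a<0$ or $b<0$. Put $\Sigma(H)=\sum_{a,b\ge k}[H]^0_{a,b}$. By Lemma~\ref{lm2},
\[
\Phi(\lambda)=\Sigma(Z^mL_\lambda).
\]
Since $P=(x-1)(y-1)$, the sum $\Sigma(PH)$ telescopes to $[H]^0_{k-1,k-1}$. Therefore
\begin{equation}\label{eq:tel}
\Sigma(Z^mPH)=\sum_{f=0}^m\binom mf[H]^f_{t,t},\qquad\text{where }t=d-r-1+f.
\end{equation}

\begin{lemma}\label{lm3}
Let $\lambda$ be a type of weight $d\le n$, and write $L_\lambda=\sum_lc_lA^{d-2l}P^l$. Then
\begin{equation}\label{eq:formula}
\Phi(\lambda)=\sum_{i=0}^{n-d}\sum_{l=0}^{\lfloor d/2\rfloor}\binom{n-d}{i}c_l\,\Omega(n-i-2l,\,i+l),
\end{equation}
where, with the convention $\binom{-1}{k-1}=0$,
\[
\Omega(M,i)=M!\sum_{\substack{a,b\ge0\\a+b\le M}}\frac{(-1)^{a+b}}{a!\,b!}\binom{a+i-1}{k-1}\binom{b+i-1}{k-1}.
\]
\end{lemma}

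\begin{proof}
We have $\av{A^M}=M!\sum_{a+b\le M}u^av^b/(a!\,b!)$. The coefficients of $x^k,x^{k+1},\dots$ in $u^p$ add up to $(-1)^{p-k}\binom{p-1}{k-1}$. Hence $\Sigma(A^MP^i)=\Omega(M,i)$. Now expand $(A+P)^mL_\lambda$.
\end{proof}

The numbers $c_l$ are read off from~\eqref{eq:cheb}. For $\lambda=[2^a3^b]$ they are the coefficients of $(1-2z)^a(1-3z)^b$.

\begin{example}\label{ex1}
Let $n=d=4$ and $r=2$. Then $\Omega(4,0)=6$, $\Omega(2,1)=2$ and $\Omega(0,2)=1$. So $\Phi([2^2])=6-8+4=2$ and $\Phi([4])=6-8+2=0$. Next let $n=d=5$ and $r=4$. Since $L_2L_3-L_5=P^2L_1$, formula~\eqref{eq:tel} gives $\Phi([2^13^1])-\Phi([5])=\av{s-2}=-1$. Thus splitting a cycle can change the intersection in either direction.
\end{example}

We call a polynomial \emph{positive} if the coefficient of each $x^ay^b$ is a nonnegative linear combination of polynomials of simple boards. Products of positive polynomials are positive, and $[H]^f_{a,b}\ge0$ for positive $H$. By~\eqref{eq:match}, $L_\lambda$ is positive for every type $\lambda$.

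\begin{theorem}\label{thm1}
For any $n\ge r\ge4$ and $3\le d\le n$, we have $I(n,d,r)\le I(n,d-1,r)$. Hence $N(n,d,r)=I(n,d,r)$ for all $2\le d\le n$.
\end{theorem}

\begin{proof}
The case $n=r$ is trivial. Let $\lambda$ have weight $d$. If $\lambda$ has a part $\ell+1\ge3$, replace it with $\ell$. Otherwise replace two parts $2$ with one part $3$. Let $\lambda'$ be the resulting type of weight $d-1$, and let $\nu$ consist of the unchanged parts. We have
\[
ZL_\ell-L_{\ell+1}=P(L_\ell+L_{\ell-1}),\qquad ZL_3-L_2^2=P(L_3+L_2-2P).
\]
So by~\eqref{eq:tel},
\[
\Phi(\lambda')-\Phi(\lambda)=\sum_f\binom mf[KL_\nu]^f_{t,t},
\]
where $K=L_\ell+L_{\ell-1}$ or $K=L_3+L_2-2P$. We show that each term is nonnegative. This is clear if $K=L_\ell+L_{\ell-1}$ with $\ell\ge3$. In the two other cases, \eqref{eq:L23} and $3s-2=3w+1$ give
\[
K=K_0+2w(x+y)+K_1,
\]
where $K_1$ is positive, and $K_0=R_2+w-1$ or $K_0=R_2+R_3-2$.

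The contribution of $K_0$ is the sum of $\av{K_0R}$, where $R=w^fR_{\B_\nu/X}$ and $X$ runs over the matchings with $t$ red and $t$ blue cells. Suppose that such matchings exist. Each $R$ belongs to a simple board of size $M=|\nu|-2t+f$, and $M+t\ge r-3\ge1$.

Let $M\ge1$. Then $\av{(w-1)R}\ge0$ by Lemma~\ref{lm1}. Also $\av{R_3R}\ge2\av R$. Indeed, place the permutation avoiding $\B_{[3]}$ next to a permutation counted by $\av R$, and either exchange or keep the values in the first rows of the two blocks. Hence $\av{K_0R}\ge0$.

Let $M=0$. Then $f=0$, $t\ge1$, and each $X$ contributes $\av{K_0}=-1$. Delete one red cell from each $X$. The resulting matchings are distinct, and each contributes $2\av{w^2}=2$ through the term $2wx$ of $K$. So the total is again nonnegative.
\end{proof}

\section{The key technical lemma}
\label{sec4}

We need three preliminary estimates. The first compares neighbouring coefficients.

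\begin{lemma}\label{lm4}
Let $\mu$ be an admissible partition of $q$, let $f\ge0$, and put $p_{a,b}=[L_\mu]^f_{a,b}$. Then $p_{a,b}=p_{b,a}$, and $p_{a,b}=0$ for $a+b>q$. Let $a,b\ge0$, $j=q-a-b\ge0$ and $M=j+f$.
\begin{enumerate}
\item If $M\ge5$, then $0\le(a+1)p_{a+1,b}\le\frac{j}{M-4}\,p_{a,b}$. If also $j\ge1$, then $p_{a,b}>0$.
\item If $M\ge10$, then $(a+1)p_{a+1,b}\ge\frac{j-b}{M+4}\,p_{a,b}$.
\item If $a=b\ge79$, $j\ge1$, $M\ge2$ and $a+M\ge97$, then $p_{a,a}>0$ and $|p_{a+i,a+i'}|\le16^{-i-i'}p_{a,a}$ for $0\le i,i'\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $L_\mu$ is symmetric in $x,y$ and has total degree $q$. By~\eqref{eq:match}, $p_{a,b}=\sum_X\av{w^fR_{\B_\mu/X}}$, where $X$ has $a$ red and $b$ blue cells. All these boards have size $M$. Let $h_{a,b}$ be the number of such $X$. If $j\ge1$, then $h_{a,b}>0$: list the rows cycle by cycle, in cyclic order, and take the red cells in the first $a$ rows; at most one of the blue cells in the other rows is then blocked.

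The board $\B_\mu/X$ has between $j-b$ and $j$ red cells. A matching with $a+1$ red cells is obtained by adding a red cell in exactly $a+1$ ways. So Lemma~\ref{lm1} gives the first two statements. We also get
\begin{equation}\label{eq:h}
(a+1)h_{a+1,b}\le jh_{a,b},\qquad |p_{a,b}|\le M!\,h_{a,b}.
\end{equation}

Next we show that
\begin{equation}\label{eq:small}
p_{a,b}\ge M!\,h_{a,b}/5\qquad\text{if }j\ge1,\ 2\le M\le4\text{ and }a\ge90.
\end{equation}
Call $X$ \emph{bad} if some red cell $c$ of $\B_\mu/X$ shares a line with a blue cell of $\B_\mu/X$. For a bad $X$, add such a cell $c$ and delete one of the $a$ old red cells. From the result, $X\cup\{c\}$ can be recovered in at most $j$ ways. Then $c$ can be recovered in at most $2j-1$ ways. Indeed, either $c$ lies in the double cell, or the other line of the blue cell is one of the $2(j-1)$ lines missed by $X\cup\{c\}$, and this line determines $c$. So the proportion of bad matchings is at most $j(2j-1)/a\le28/90<2/5$. A bad matching contributes at least $0$. Any other matching leaves at most one cell in each line, so it contributes at least $D_M\ge M!/3$. This proves~\eqref{eq:small}.

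In the third statement, positivity follows from the first statement or from~\eqref{eq:small}. Raise the indices one at a time, in at most four steps. We may assume that their sum stays at most $q$. While the current size is at least $5$, a step multiplies the coefficient by at most $5/80$. If some step starts from a smaller size, then $M\le7$ and $a\ge90$. So~\eqref{eq:small} applies just before the first such step. By~\eqref{eq:h}, the remaining $l\ge1$ steps multiply the absolute value by at most $5\cdot91^{-l}\le16^{-l}$.
\end{proof}

The second estimate describes the effect of adding a transposition.

\begin{lemma}\label{lm5}
Let all parts of $\nu$ be $2$ or $3$, and put $g_{a,b}=[L_\nu]^f_{a,b}$ and $p_{a,b}=[L_2L_\nu]^f_{a,b}$. If $a\ge0$, $j=|\nu|-2a\ge1$ and $M=j+f\ge2$, then
\[
p_{a+1,a+1}\ge g_{a,a}\qquad\text{and}\qquad p_{a+1,a+1}\ge4(M-1)g_{a+1,a}.
\]
\end{lemma}

\begin{proof}
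The summand $2w(x+y)$ of $L_2$ and Lemma~\ref{lm1} give the second inequality.

For the first one, call the summands $x^\ell+y^\ell$ in~\eqref{eq:L23} \emph{full}, the summands $R_\ell$ \emph{empty}, and the other three \emph{partial}. Expand $L_\nu$ into products $\Pi$ by choosing one summand from each factor. Each $\Pi$ is positive and homogeneous in $x,y$. Write $[H]$ for $[H]^f_{a+1,a+1}$. Then $g_{a,a}=\sum_{\deg\Pi=2a}[xy\Pi]$, while
\[
p_{a+1,a+1}\ge\sum_{\deg\Pi=2a}[(x^2+y^2)\Pi]+\sum_{\deg\Pi'=2a+1}[2w(x+y)\Pi'].
\]

If $\Pi$ has a partial factor, then $[(x^2+y^2)\Pi]\ge[xy\Pi]$, because
\begin{align*}
(x^2-xy+y^2)(x+y)&=x^3+y^3,\\
(x^2-xy+y^2)(wx^2+sxy+wy^2)&=w(x^4+y^4)+xy(x^2+y^2)+(w-1)x^2y^2.
\end{align*}
Here $w-1$ is multiplied by polynomials of simple boards of size $M-1\ge1$, so its contribution is nonnegative by Lemma~\ref{lm1}.

Otherwise $\Pi$ has an empty factor, since $j\ge1$. Replace the first empty factor, $R_2$ or $R_3$, with $2w(x+y)$ or $3R'(x+y)$, respectively. This defines an injection $\Pi\mapsto\Pi'$. The polynomials $w^2$ and $wR'$ belong to boards obtained by removing cells from $\B_{[2]}$ and $\B_{[3]}$, and removing cells does not decrease the number of avoiding permutations. Hence $[2w(x+y)\Pi']\ge[xy\Pi]$. Summing over $\Pi$ completes the proof.
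\end{proof}

The third estimate is needed only when $k=2$. For a polynomial $F$ in $A,P$, put $\Gamma(F)=[PF]^0_{1,1}$. Let $\Gamma_0$ be the linear functional with $\Gamma_0(A^MP^i)=i^2M!$. We call $H$ \emph{standard} if it is a product of factors $A$ and $A^2-\theta P$ with $0\le\theta\le4$. Its \emph{weight} is its degree in $A$. Every $L_\ell$ with $\ell\ge1$ is standard, since for $P=1$ it is a Chebyshev polynomial whose zeros lie symmetrically in $(-2,2)$.

\begin{lemma}\label{lm6}
Let $H=\sum_l(-1)^l\gamma_lA^{q-2l}P^l$ be standard of weight $q$, and let $M\ge\max\{q,63\}$. Then
\begin{align}
|\Gamma_0(A^{M-q}P^iH)-i^2M!|&\le0.15\,i^2M!\qquad(i\ge1),\label{eq:G1}\\
|\Gamma_0(A^{M-q}H)+\gamma_1(M-2)!|&\le46\,(M-2)!.\label{eq:G2}
\end{align}
Moreover, if $n\ge102$ and $F=Z^mP^iH$ with $m+i+q\le n-4$, then
\begin{equation}\label{eq:G3}
|\mathrm e^2\Gamma(F)-\Gamma_0(F)|\le(n-10)!.
\end{equation}
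\end{lemma}

\begin{proof}
We have $0\le\gamma_l\le4^l\binom{\lfloor q/2\rfloor}{l}$. So for $1\le l\le q/2$,
\[
\gamma_l\frac{(M-2l)!}{M!}\le\frac{2^l}{l!\,(M-1)(M-3)\cdots(M-2l+1)}.
\]
Also $\Gamma_0(A^{M-q}P^iH)=\sum_l(-1)^l\gamma_l(i+l)^2(M-2l)!$. Since $\sum_{l\ge2}(l+1)^22^l/l!<73$, the relative error in~\eqref{eq:G1} is at most $8/62+73/(62\cdot60)<0.15$. Since $\sum_{l\ge2}l^22^l/l!<43$ and $43M/(M-3)<46$, we get~\eqref{eq:G2}.

For any $M\ge0$, let $V_M=\av{(s-2)^M}$. Splitting the integral at $s=2$ gives $|V_M-\mathrm e^{-2}M!|\le2^M$. Integration by parts gives $V_M=(-2)^M+MV_{M-1}$. Differentiating at $x=y=0$, we obtain
\begin{align*}
\Gamma(A^MP^i)&=(i+1)^2V_M-2(i+1)MV_{M-1}+M(M-1)V_{M-2}\\
&=i^2V_M+(-2)^M(2i+1+M/2).
\end{align*}
So $\mathrm e^2\Gamma$ and $\Gamma_0$ differ by at most $8n^22^M$ on each monomial $A^MP^i$ with $M+i\le n-4$. If we replace the coefficients of $F$ by their absolute values and put $A=2$, $P=1$, the result is at most $3^n$. Finally, $8n^23^n\le(n-10)!$ for $n\ge102$.
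\end{proof}

We call the triple $(n,d,r)$ \emph{exceptional} if $n=r+2$ and $d\ge n-1$, that is, if $k=2$ and $m\le1$. Put $q=d-4$. We consider polynomials $H$ of two kinds:
\begin{enumerate}
\item[(I)] $H=L_\mu$, where $\mu$ is an admissible partition of $q$;
\item[(II)] $H=(L_2-\frac23P)L_\nu$, where $\nu$ is a partition of $q-2$ into parts $2$ and $3$. In this case $\mu$ denotes $\nu$ with one more part $2$.
\end{enumerate}
With $t=d-r-1+f$ as in~\eqref{eq:tel}, define
\[
E_f=[PH]^f_{t,t},\qquad \Delta(H)=\sum_{0\le f<r-d/2}\binom mfE_f.
\]

\begin{lemma}\label{lm7}
Let $n>r\ge100$ and $4\le d\le\min\{n,2r-2\}$, and suppose that $(n,d,r)$ is not exceptional. Then $\Delta(H)>0$ for $H$ of either kind. Moreover, for each index $f$ of the sum with $t\ge3$,
\begin{equation}\label{eq:quant}
\Delta(H)\ge\frac1{50}\binom mf[L_\mu]^f_{t-1,t-1}.
\end{equation}
\end{lemma}

\begin{proof}
Only the indices with $f\le m$ and $t\ge0$ contribute, and $f=\max\{0,r+1-d\}$ is one of them. Fix such an index and put
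\[
j=2r-d-2f=q-2(t-1),\qquad M=j+f.
\]
Then $j\ge1$, $M\ge2$ and $M+t=r-1\ge99$. Let $p_{a,b}=[L_\mu]^f_{a,b}$. Let $g_{a,b}=[L_\nu]^f_{a,b}$ for kind (II), and $g_{a,b}=0$ for kind (I). With $a=t-2$ we have
\[
E_f=p_{t-1,t-1}-2p_{t,t-1}+p_{t,t}-\tfrac23Q,
\]
where
\[
Q=g_{a,a}-4g_{a+1,a}+4g_{a+1,a+1}+2g_{a+2,a}-4g_{a+2,a+1}+g_{a+2,a+2}.
\]
The numbers $j$ and $M$ are those attached in Lemma~\ref{lm4} to both $p_{t-1,t-1}$ and $g_{a,a}$. For $t\ge1$ put $p=p_{t-1,t-1}$, which is positive by that lemma, and $z=p_{t,t-1}/p$.

We first collect some bounds. If $1\le t\le80$, then $M\ge19$, so $p_{t,t}\ge0$ and
\[
0\le z\le\xi,\qquad\text{where }\xi=\frac{j}{t(M-4)}.
\]
If $1\le t\le7$, then $M\ge92$ and $\xi\le1.05/t$, and the second part of Lemma~\ref{lm4} gives
\begin{equation}\label{eq:ptt}
p_{t,t}\ge\frac{j-1-t}{t(M+3)}\,zp\ge\Big(\xi-\frac{7\xi+2}{M+3}\Big)zp\ge(z-0.1)zp.
\end{equation}
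If $2\le t\le80$, the first part of Lemma~\ref{lm4} gives $g_{a+2,a+2}\le4g_{a+2,a+1}$ and
\[
4g_{a+1,a+1}+2g_{a+2,a}\le\frac97\Big(\frac4{t-1}+\frac2t\Big)g_{a+1,a}.
\]
So $Q\le g_{a,a}$ for $t\ge3$. For $t=2$ we get $Q\le g_{a,a}+3g_{a+1,a}$, and here $M\ge97$. By Lemma~\ref{lm5},
\begin{equation}\label{eq:Q}
Q\le g_{a,a}+0.01p\le1.01p\qquad(2\le t\le80).
\end{equation}
Finally, if $t\le1$, the board of $p_{0,0}$ has size $q+f\ge97$. For kind (II), we apply the third part of Lemma~\ref{lm1} to a cell of $\B_{[2]}$, and then its first part. Thus, for both kinds,
\begin{equation}\label{eq:g00}
p_{0,0}>0,\qquad p_{0,0}\ge93\cdot95\,g_{0,0}\qquad(t\le1).
\end{equation}

\emph{Case 1: $t\ge81$.} By the third part of Lemma~\ref{lm4} and by Lemma~\ref{lm5},
\[
E_f\ge\Big(1-\frac2{16}-\frac1{256}-\frac23\Big(\frac{17}{16}\Big)^4\Big)p>\frac p{50}.
\]

\emph{Case 2: $2\le t\le80$ and $\xi\le1/7$.} By~\eqref{eq:Q}, $E_f\ge(\frac57-\frac23\cdot1.01)p>p/50$.

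\emph{Case 3: $2\le t\le80$ and $\xi>1/7$.} Here $t<7M/(M-4)$. This gives first $t\le8$ and $M\ge91$, and then $t\le7$ and $M\ge92$. Hence $j>12t$. The second part of Lemma~\ref{lm4} gives $g_{a+1,a}\ge11g_{a,a}/(M+4)$, so $p\ge40g_{a,a}$ by Lemma~\ref{lm5}. By~\eqref{eq:Q} we have $\frac23Q\le0.03p$. Since $z\le0.53$, inequality~\eqref{eq:ptt} gives
\[
E_f\ge\big((1-z)^2-0.1z-0.03\big)p>p/8.
\]

\emph{Case 4: $t=0$.} By~\eqref{eq:g00}, $E_f=p_{0,0}-\frac23g_{0,0}>0$.

\emph{Case 5: $t=1$.} Here $j=q$, $M\ge98$, and $Q=4g_{0,0}-4g_{1,0}+g_{1,1}\le4g_{0,0}$ by Lemma~\ref{lm4}. By~\eqref{eq:ptt} and~\eqref{eq:g00},
\[
E_f\ge\big((1-z)^2-0.1z-0.001\big)p.
\]
This is positive if $z\le2/3$.

So all terms are positive, except possibly one term with $t=1$ and $z>2/3$. Suppose that this term occurs, and let $f$ be its index. By~\eqref{eq:ptt},
\[
E_f\ge-0.102\,zp\ge-p_{1,1}/5.
\]
From $z\le\xi$ we get $q>\frac23(M-4)$. Hence $q\ge63$ and $f+1=M-q+1\le(M-5)/2$.

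If $f<m$, then the index $f+1$ also contributes. It has $t=2$ and falls under Case~3. By that case and the third part of Lemma~\ref{lm1},
\[
E_{f+1}\ge\frac18[L_\mu]^{f+1}_{1,1}\ge\frac{M-5}8\,p_{1,1}\ge\frac{f+1}4\,p_{1,1}.
\]
Since $(f+1)\binom m{f+1}\ge\binom mf$ and $p_{1,1}>0$, the two terms have a positive sum. The terms with $t\ge3$ have not been used in this compensation, so both claims follow.

If $f=m$, then $k=2$, and therefore $m\ge2$. The terms with $t\ge3$ have $\binom mf=0$, and we only need to prove that $\Delta(H)=\Gamma(Z^mH)$ is positive. The polynomial $H$ is standard, because $L_2-\frac23P=A^2-\frac83P$. Here $M=q+m=n-4$, and $\gamma_1\le q+\frac23\le M-1$. Expand $Z^m=(A+P)^m$. Apply~\eqref{eq:G2} to the term $A^m$, and~\eqref{eq:G1} to all other terms, whose contributions are positive. We obtain
\[
\Gamma_0(Z^mH)\ge-(M+45)(M-2)!+2\cdot0.85\,(M-1)!\ge21\,(n-6)!.
\]
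By~\eqref{eq:G3}, $\Gamma(Z^mH)>0$, which completes the proof.
\end{proof}

\section{The values of $N(n,d,r)$ for $d\le2r-2$}
\label{sec5}

For a type $\lambda$ of even weight $d$, let $\kappa(\lambda)$ be the number of sets of its cycles with total length $d/2$. This is the quantity maximized in~\cite{WK} to obtain~\eqref{eq:WK}. We include a short proof of what we need.

\begin{lemma}\label{lm8}
Let $h\ge1$. The maximum of $\kappa$ is attained at $[2^{2h}]$ if $d=4h$, and at $[2^{2h-2}3^2]$ if $d=4h+2$.
\end{lemma}

\begin{proof}
The sets counted by $\kappa$ form an antichain. So Sperner's theorem~\cite{S} gives $\kappa(\lambda)\le\binom c{\lfloor c/2\rfloor}$ if $\lambda$ has $c$ parts. This settles the case $d=4h$. If $d=4h+2$, then $\kappa([2^{2h+1}])=0$ and $\kappa([2^{2h-2}3^2])=2\binom{2h-2}{h-1}\ge\binom{2h-1}{h-1}$. All other types have at most $2h-1$ parts.
\end{proof}

\begin{theorem}\label{thm2}
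Let $n>r\ge100$ and $2\le d\le\min\{n,2r-2\}$, and suppose that $(n,d,r)$ is not exceptional. Then, with $\Phi$ given by~\eqref{eq:formula},
\[
N(n,d,r)=
\begin{cases}
\Phi([2^{(d-3)/2}3^1]),&\text{if $d$ is odd};\\
\Phi([2^{d/2}]),&\text{if $d=2$ or $4\mid d$};\\
\max\{\Phi([2^{d/2}]),\Phi([2^{d/2-3}3^2])\},&\text{otherwise}.
\end{cases}
\]
No other type of weight $d$ attains this value. In the last case, the first number is strictly larger if $d=2r-2$, or $n<r+d/2$, or $n\le(d-6)^2(2r-d)^2/300$. The second is strictly larger if $d\le2r-4$ and $n$ is sufficiently large in terms of $r$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm1}, it suffices to maximize $\Phi$ over the types of weight $d$. For $d\le3$ there is only one type, so let $d\ge4$. We use two moves $\lambda\to\lambda'$. The first replaces a part $\ell\ge4$ with the parts $2$ and $\ell-2$. The second applies when all parts are $2$ or $3$, and replaces two parts $3$ with three parts $2$. By~\eqref{eq:cheb},
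\[
L_2L_{\ell-2}-L_\ell=P^2L_{\ell-4},\qquad L_2^3-L_3^2=3P^2\big(L_2-\tfrac23P\big).
\]
So $L_{\lambda'}-L_\lambda=cP^2H$, where $c\in\{1,2,3\}$ and $H$ is of kind (I) or (II). By~\eqref{eq:tel},
\[
\Phi(\lambda')-\Phi(\lambda)=c\sum_f\binom mfE_f.
\]

Put $f_0=r-d/2$. The polynomial $PH$ has degree $d-2$ in $x,y$, so $E_f=0$ for $f>f_0$. If $d$ is even, then $E_{f_0}$ depends only on the terms of highest degree in $x,y$. For $L_\lambda$ these terms form the product of $x^\ell+y^\ell$ over the parts of $\lambda$. Hence $cE_{f_0}=D_{f_0}(\kappa(\lambda')-\kappa(\lambda))$. Define $\Psi=\Phi$ for odd $d$, and
\[
\Psi(\lambda)=\Phi(\lambda)-\binom m{f_0}D_{f_0}\,\kappa(\lambda)
\]
for even $d$. By Lemma~\ref{lm7}, each move increases $\Psi$ by $c\Delta(H)>0$.

If $d$ is odd, the moves lead from every type to $[2^{(d-3)/2}3^1]$. If $4\mid d$, they lead to $[2^{d/2}]$, which also maximizes $\kappa$. This proves the first two cases.

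Let $d=4h+2$ with $h\ge1$. If all parts of $\lambda$ are even, then $\kappa(\lambda)=0$, and the moves lead to $[2^{2h+1}]$. Otherwise $\lambda$ has at least two odd parts. The first move preserves the number of odd parts, so the moves lead to $[2^{2h-2}3^2]$, which maximizes $\kappa$. This proves the third case.

It remains to compare the two candidates. With $H=(L_2-\frac23P)L_2^{2h-2}$ we have
\begin{equation}\label{eq:two}
\Phi([2^{2h+1}])-\Phi([2^{2h-2}3^2])=3\Delta(H)-2\binom m{f_0}D_{f_0}\binom{2h-2}{h-1}.
\end{equation}
The last term vanishes if $f_0=1$ or $m<f_0$. For fixed $d$ and $r$, the number $\Delta(H)$ is a polynomial in $m$ of degree less than $f_0$. So~\eqref{eq:two} is negative if $f_0\ge2$ and $m$ is large.

Finally, let $m\ge f_0\ge2$ and $n\le(d-6)^2(2r-d)^2/300$. Then $h\ge2$. We apply~\eqref{eq:quant} with $f=f_0-1$, for which $t=2h-1\ge3$. In $L_2^{2h-1}$, choose the summand $2w(x+y)$ from two factors and $x^2+y^2$ from the others. This gives
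\[
3\Delta(H)\ge\frac3{50}\binom m{f_0-1}\cdot4\binom{2h-1}2D_{f_0+1}\binom{2h-2}{h-1}.
\]
Since $\binom m{f_0-1}\ge\frac{f_0}m\binom m{f_0}$ and $D_{f_0+1}\ge f_0D_{f_0}$, the difference~\eqref{eq:two} is positive for $m<\frac3{25}(2h-1)(h-1)f_0^2$. This bound exceeds $(d-6)^2(2r-d)^2/300$.
\end{proof}

For the exceptional triples the answer is different, and the extremal type contains no transposition.

\begin{theorem}\label{thm3}
Let $r\ge100$, $n=r+2$ and $d\in\{n-1,n\}$. Then $N(n,d,r)=\Phi(\lambda^*)$, where
\[
\lambda^*=
\begin{cases}
[3^{d/3}],&\text{if }d\equiv0\pmod3;\\
[3^{(d-4)/3}4^1],&\text{if }d\equiv1\pmod3;\\
[3^{(d-5)/3}5^1],&\text{if }d\equiv2\pmod3.
\end{cases}
\]
No other type of weight $d$ attains this value.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm1}, we need only consider types $\lambda$ of weight $d$. For $2\le b\le d/2$, let $\kappa_b$ be the number of sets of cycles of $\lambda$ with total length $b$, halved if $b=d/2$. Expanding the product of the factors $\alpha^\ell+\beta^\ell$ gives Touchard's formula $L_\lambda=L_d+\sum_b\kappa_bP^bL_{d-2b}$. Since $k=2$, it follows that
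\[
\frac{\mathrm e^2\big(\Phi(\lambda)-\Phi([d])\big)}{(n-6)!}=\sum_b\kappa_bT_b,\qquad
T_b=\frac{\mathrm e^2\,\Gamma(Z^mP^{b-2}L_{d-2b})}{(n-6)!}.
\]
We claim that
\begin{equation}\label{eq:T}
T_2\le-1.9,\qquad0.8\le T_3\le1.25,\qquad|T_4|\le\frac5{(n-6)(n-7)}.
\end{equation}
The last two bounds follow directly from~\eqref{eq:G1} and~\eqref{eq:G3}. If $m=0$, then~\eqref{eq:G2} gives $\Gamma_0(L_{n-4})\le-52(n-6)!$. If $m=1$, put $q=n-5\ge97$. By~\eqref{eq:cheb},
\[
\Gamma_0(ZL_q)=\sum_{0\le l\le q/2}(-1)^l\,\frac{q\,(q-l-1)!}{l!}\big(l^2(q+1-2l)+(l+1)^2\big).
\]
The first three terms add up to $-q(2q-6.5)(q-3)!\le-1.99(n-6)!$. The remaining terms alternate, decrease in absolute value, and begin with a negative one. In both cases~\eqref{eq:G3} gives the bound on $T_2$.

Let $b\ge5$. The coefficients of $\av{Z^mL_{d-2b}}$ are at most $2(n-2b)!$ in absolute value. This follows from Lemma~\ref{lm2} if $d-2b\ge2$, and by inspection otherwise. The coefficients of $1,x,y,xy$ in $P^{b-1}$ have absolute values adding up to $b^2$. Using $K!/(K-i)!\ge(K/\mathrm e)^i$ with $K=n-10$, we get
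\[
|T_b|\le\frac{2\mathrm e^2b^2(n-2b)!}{(n-6)!}\le\frac{15b^2}{(n-9)^4}\Big(\frac4n\Big)^{2b-10}.
\]
Also $\kappa_b\le n^{\lfloor b/2\rfloor}\le n^{b-3}$. The resulting bound on $\kappa_b|T_b|$ is less than $0.053$ for $b=5$, and the ratio of consecutive bounds is less than $0.23$.

Put $c=\max\{1,\kappa_2\}$. If $\lambda$ has $c_4$ parts equal to $4$, then $\kappa_4=\binom{\kappa_2}2+c_4\le cn/4$, because $2\kappa_2+4c_4\le n$. Altogether,
\[
\sum_{b\ge4}\kappa_b|T_b|\le0.1c.
\]

Let $\lambda^*$ have $b^*$ parts equal to $3$. Its sum $\sum_b\kappa_bT_b$ is at least $b^*T_3-0.1$. Let $\lambda\ne\lambda^*$. If $\kappa_2=0$, then $\kappa_3\le b^*-1$, and by~\eqref{eq:T} the sum for $\lambda$ is at most $b^*T_3-0.7$. If $\kappa_2\ge1$, then $\kappa_3\le b^*+1$, and the sum is at most $b^*T_3+1.25-1.8\kappa_2\le b^*T_3-0.55$. Hence $\Phi(\lambda)<\Phi(\lambda^*)$.
\end{proof}

\section{The values of $N(n,d,r)$ for $d=2r-1$}
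\label{sec6}

The following lemma restates the description of the intersection given in~\cite{WK} in terms of signed sums.

\begin{lemma}\label{lm9}
Let $\lambda$ be a type of weight $2r-1$ with parts $\ell_1,\ell_2,\dots$. Let $W_0$ be the number of choices of signs with $|\sum_j\pm\ell_j|=1$. Let $W_i$ be the number of choices of signs of the parts other than $\ell_i$ with $|\sum_{j\ne i}\pm\ell_j|\le\ell_i-3$. Then $\Phi(\lambda)=W_0+\sum_i\ell_iW_i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm2}, $\Phi(\lambda)$ is the sum of $\binom mf[L_\lambda]^f_{a,b}$ over $a,b\ge r-1+f$. Since $a+b\le2r-1$, only $f=0$ contributes. In a matching with $a+b=2r-1$, each cycle is completely red or completely blue. These matchings give $W_0$.

If $a=b=r-1$, then exactly one cycle, of length $\ell_i$, has a free row and a free column, and these two lines determine the matching on that cycle. For each pair $a',b'\ge0$ with $a'+b'=\ell_i-1$, there are $\ell_i$ choices with $a'$ red and $b'$ blue cells. The remaining position lies outside the board exactly when $a',b'\ge1$, that is, when $|a'-b'|\le\ell_i-3$. The other cycles must balance the difference $a'-b'$. This gives $\ell_iW_i$.
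\end{proof}

\begin{theorem}\label{thm4}
Let $r\ge100$, $n\ge2r-1$ and $t=\lfloor r/2\rfloor$. Put $\ell^*=5$ if $r$ is even and $\ell^*=7$ if $r$ is odd. Then
\begin{equation}\label{eq:odd}
N(n,2r-1,r)=2\binom{2t-3}t+\ell^*\binom{2t-2}{t-1}.
\end{equation}
The only type of weight $2r-1$ attaining this value has one part $\ell^*$ and $2t-3$ parts $2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm9}, the stated type $\lambda^*$ gives the right side of~\eqref{eq:odd}; this is the lower bound of~\cite{WK}. Put $b_a=2^{-a}\binom a{\lfloor a/2\rfloor}$ and $U=2^{r-2}b_{2t-2}$. Put $\omega=6$ for even $r$ and $\omega=4$ for odd $r$. Then
\[
\Phi(\lambda^*)=\Big(\ell^*+1-\frac2t\Big)\binom{2t-2}{t-1}\ge0.99\,\omega U.
\]

Let $\lambda\ne\lambda^*$ have weight $d=2r-1$, with $a$ parts equal to $2$ and $c\ge1$ larger parts $\ell_1,\dots,\ell_c$. Write $\sum_i(\ell_i-2)=Y=2h-1$. Then $a+c=r-h$ and $r-3h+1\le a\le r-2$.

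Once the signs of the larger parts are fixed, each signed sum in Lemma~\ref{lm9} is determined modulo $4$, and takes each value at most $2^ab_a$ times. Hence $W_0\le2^{a+c}b_a$. The sum defining $W_i$ has $\ell_i-2$ permitted values of the right parity. If there is an odd part other than $\ell_i$, changing its sign changes the residue modulo $4$. In this case $W_i\le(\ell_i-2)2^{a+c-2}b_a$. If $\ell_i$ is the only odd part, the residue is always $d-\ell_i$, and $(\ell_i-2+(-1)^r)/2$ permitted values have this residue. Therefore
\begin{equation}\label{eq:psi}
\frac{\Phi(\lambda)}U\le\frac{\psi}{2^h}\cdot\frac{b_a}{b_{2t-2}},\qquad\psi=4+\sum_i\ell_i(\ell_i-2)+(-1)^r\ell_0,
\end{equation}
where $\ell_0$ is the odd part if it is unique, and $\ell_0=0$ otherwise.

We have $\sum_i\ell_i(\ell_i-2)\le Y^2+2$ if $c\ge2$, and this sum is at most $Y^2$ if $c\ge3$. If $c=2$, exactly one part is odd. This gives the following upper bounds on $\psi$ and, in the last five columns, on $\psi/2^h$.
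\begin{center}
\begin{tabular}{l|c|ccccc}
&$\psi$&$h=1$&$2$&$3$&$4$&$5$\\ \hline
$r$ even, $c=1$&$Y^2+3Y+6$&$5$&$\mathbf 6$&$23/4$&$19/4$&$57/16$\\
$r$ even, $c\ge2$&$Y^2+Y+7$&--&$19/4$&$37/8$&$63/16$&$97/32$\\
$r$ odd, $c=1$&$Y^2+Y+2$&$2$&$7/2$&$\mathbf 4$&$29/8$&$23/8$\\
$r$ odd, $c\ge2$&$Y^2+4$&--&$13/4$&$29/8$&$53/16$&$85/32$
\end{tabular}
\end{center}
The bold entries correspond to $\lambda^*$, and each row decreases for $h\ge5$.

The sequence $b_a$ is nonincreasing, $b_{2i-1}=b_{2i}$, and $b_{2i}\sqrt{4i+1}$ is increasing. Hence
\[
\frac{b_a}{b_{2t-2}}\le\sqrt{\frac{2r-3}{2a+1}}\le\sqrt{1+\frac{6(h-1)}{2a+1}}.
\]
We now bound $\Phi(\lambda)/U$ by~\eqref{eq:psi}. For the entry $23/4$ we have $a=r-4$, and the bound is at most $\frac{23}{24}\cdot1.02\,\omega$. For the other entries with $h\le4$ it is at most $\frac{29}{32}\cdot1.05\,\omega$. For $5\le h\le12$ it is at most $\frac{23}{32}\cdot1.23\,\omega$. For $h\ge13$ it is at most $(4h^2+2h+4)\sqrt{6h}/2^h<1$. In all cases $\Phi(\lambda)<0.99\,\omega U$, and Theorem~\ref{thm1} completes the proof.
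\end{proof}

\section{Further discussions}

Theorems~\ref{thm2}--\ref{thm4}, together with~\eqref{eq:WK}, give $N(n,d,r)$ for all $n$ and $d$ when $r\ge100$. In particular, Theorem~\ref{thm4} answers the open question of~\cite{WK} in this range.

For $4\le r<100$, Theorem~\ref{thm1} and Lemma~\ref{lm3} still express $N(n,d,r)$ as a maximum of explicit sums over the types of weight $d$, but we have not identified the maximizers. The constant $100$ was chosen to keep the estimates short. Some restriction on $r$ is necessary. By Example~\ref{ex1}, the formula of Theorem~\ref{thm2} fails for $(n,d,r)=(5,5,4)$, and it is shown in~\cite{WK} that~\eqref{eq:odd} fails for $r=5$.

\begin{open}
What is the least $r_0$ such that the formulas for $N(n,d,r)$ in Theorems~\ref{thm2}--\ref{thm4} hold for all $r\ge r_0$, and which types are extremal for $r<r_0$?
\end{open}

\end{document}
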